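# Online Robust Bin Packing with Budgeted Uncertainty: Ratio 3 with Constant Amortized Repacking, and Tight Bounds without Repacking

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider bin packing in which up to $\Gamma$ items of each bin may deviate from their nominal sizes. Bougeret, Dósa, Goldberg and Poss gave an offline $\min(2\Gamma,4.5)$-approximation for this problem, where the ratio 4.5 takes $O(n^6\log n)$ time. We show that the input need not be known in advance. Our main result is a deterministic algorithm that receives the items one at a time and always uses at most $3\,\mathsf{OPT}$ bins. It repacks $O(1)$ items and performs $O(\log n)$ arithmetic operations per arrival, both amortized, with large constants that are independent of $\Gamma$. We also show that repacking is necessary. Without it, the optimal competitive ratio on $n>\Gamma^2$ items is $\Theta(\Gamma+\alpha(n))$, for deterministic and randomized algorithms alike, where $\alpha$ is the inverse Ackermann function.

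**Key words.** Bin packing, robust optimization, online algorithms, repacking, fragile objects, inverse Ackermann function

## 1. Introduction

This paper studies online algorithms for bin packing with uncertain item sizes. An online algorithm has (absolute) competitive ratio $\rho$ if, after every arrival, it uses at most $\rho\,\mathsf{OPT}$ nonempty bins, where $\mathsf{OPT}$ is the optimum for the items seen so far. For a randomized algorithm, the input is fixed in advance and we count the expected number of bins. A *move* transfers a previously packed item to another bin.

We use the budgeted uncertainty set $U^\Gamma$ of Bertsimas and Sim [6]. Item $i$ has a nominal size $\bar a_i\ge0$, a deviation $\hat a_i\ge0$, and a peak size $\bar a_i+\hat a_i\le1$. The fill $f_\Gamma(b)$ of a bin $b$ is its total nominal size plus the sum of its $\min(\Gamma,|b|)$ largest deviations. The bin is feasible if $f_\Gamma(b)\le1$. One application is the assignment of surgeries to operating rooms [7]. There, cases are booked one after another and rescheduling a patient is costly, which suggests the following problem.

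> **Online $\Gamma$-robust bin packing (online ΓRBP)**
> **Input:** An integer $\Gamma\ge1$, followed by items $(\bar a_i,\hat a_i)$, $i=1,2,\dots$, that arrive one at a time and never depart.
> **Output:** After each arrival, a partition of the current items into feasible bins.
> **Minimize:** The number of nonempty bins.

The main theorem of Bougeret, Dósa, Goldberg and Poss [7] is a $\min(2\Gamma,4.5)$-approximation for the offline problem. Both of their algorithms need the whole input, and the one with ratio 4.5 runs in $O(n^6\log n)$ time. We prove the following two theorems.

**Theorem 1.1.** *There is a deterministic 3-competitive algorithm for online ΓRBP that, on the first $n$ items, makes $O(n)$ moves and performs $O(n\log n)$ arithmetic operations. The constants do not depend on $\Gamma$. For $\Gamma=1$ and any fixed $\varepsilon>0$, the ratio can be lowered to $2+\varepsilon$, with constants depending on $\varepsilon$.*

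**Theorem 1.2.** *If no moves are allowed, the optimal competitive ratio for online ΓRBP on sequences of at most $n$ items is*
$$\Theta(\lceil n/\Gamma\rceil)\ \text{ if } n\le\Gamma^2,\qquad \Theta(\Gamma+\alpha(n))\ \text{ if } n>\Gamma^2 .$$
*The upper bound is attained by a deterministic algorithm that does not know $n$. The lower bound holds for randomized algorithms that know $n$.*

For every $\Gamma\ge2$, Theorem 1.1 makes the result of [7] online and lowers its ratio. For $\Gamma=1$, it comes within $\varepsilon$ of the offline ratio 2 of [7]. The constants in its bounds on moves and time are very large. However, the order of the number of moves is optimal for deterministic algorithms whose constants are independent of $\Gamma$ (Proposition 2.3).

### 1.1. Literature review

To our knowledge, the guarantee of [7] is the best published one for general $\Gamma$, and online ΓRBP has not been analyzed for general $\Gamma$. Online makespan minimization under $U^\Gamma$ was studied by Albers and Janke [1]. For classical bin packing, limited repacking was studied in [10, 11], among others. The framework of [5] turns offline algorithms into repacking algorithms, but it measures the total size of the moved items and requires a suitable online algorithm as an ingredient.

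For $\Gamma=1$, the problem is, up to scaling, bin packing with fragile objects. Bansal, Liu and Sankar [4] gave an offline 2-approximation. Chan et al. [8] proved an online lower bound of 2, and obtained constant competitive ratios when the largest and smallest fragilities are within a constant factor of each other. Theorem 1.2 shows that, without this restriction, the optimal ratio is $\Theta(\alpha(n))$ and hence unbounded.

We use several earlier ideas:

- The separation of small and large items, the trash, and the replacement of $\Gamma$ deviations by $\Gamma$ copies of one deviation come from [7].
- Packing in order of fragility and discarding overflow items comes from [4].
- The bisection in Section 2.1 is in the style of the adaptive constructions of [3].
- The graph in Section 4.1 is a variant of the path shortcuts of [2, 13].
- Lemma 4.3 is a slightly weaker form of a bound of Gyárfás and Lehel [12].

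The only nontrivial result that we use without proof is that first-fit packs any classical instance into at most $1.7$ times the optimal number of bins [9].

### 1.2. Notation and safe sets

We write $\bar a(X)=\sum_{i\in X}\bar a_i$. Logarithms are to base 2. An item is *small* if $\bar a_i+\hat a_i\le1/\Gamma$, and *large* otherwise. The *fragility* of a small item is $\varphi_i=1-\Gamma\hat a_i$, so that
$$\Gamma\bar a_i\le\varphi_i\le1. \tag{1.1}$$
Conversely, any two nonnegative numbers satisfying (1.1) define a small item. Small items are always ordered by non-increasing fragility, with ties broken by arrival. For a set $X$ of small items, let $\varphi(X)=\min_{i\in X}\varphi_i$, with $\varphi(\emptyset)=1$. We call $X$ *safe* if $\bar a(X)\le\varphi(X)$.

**Observation 1.**

1. *Safe sets are feasible, and their subsets are safe.*
2. *Any set of at most $\Gamma$ small items is feasible.*
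3. *A feasible bin containing $\Gamma$ small items of fragility at most $c$ has nominal size at most $c$.*

Indeed, any $\Gamma$ deviations in $X$ sum to at most $1-\varphi(X)$, while the $\Gamma$ deviations in part 3 sum to at least $1-c$.

For integers $x\ge1$, let $F_0(x)=x+1$ and $F_{j+1}(x)=F_j^{(x)}(x)$, where the superscript denotes iteration. Thus $F_1(x)=2x$ and $F_2(x)=x2^x$. We have $F_j(x)>x$, and $F_j(x)$ is non-decreasing in both $j$ and $x$. We set $\alpha(n)=\min\{j\ge1:F_j(2)>n\}$.

### 1.3. Structure of the paper

Section 2 proves the lower bounds. Section 3 establishes a property of optimal solutions that both algorithms use. Section 4 gives the algorithm without repacking and completes the proof of Theorem 1.2. Section 5, which is independent of Sections 2 and 4, proves Theorem 1.1.

## 2. Lower bounds

To bound the ratio of randomized algorithms, it suffices to give a random input and compare the expected cost of every deterministic algorithm with the expected optimum.

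### 2.1. Dependence on $\Gamma$

We construct $N$ items, each of which may be *marked* after it has been packed. Let $D=N+\Gamma$, and start with $L=-2^{N+1}$ and $R=0$. To generate an item, let $M=(L+R)/2$ and set
$$\bar a=D^{M},\qquad \varphi=D^{R-1}.$$
If the item is then marked, set $R\leftarrow M$. Otherwise set $L\leftarrow M$. We have $R-L\ge4$ before each item, so (1.1) holds. These numbers are very long, but our bounds are stated in terms of the number of items.

**Lemma 2.1.** *If $s$ items are marked, then $\mathsf{OPT}\le1+\lceil s/\Gamma\rceil$. A feasible bin containing a marked item contains at most $\Gamma-1$ items that arrived after it.*

*Proof.* For the final values of $L$ and $R$, the unmarked items have total nominal size at most $ND^L\le D^{R-1}$, and all fragilities are at least $D^{R-1}$. Hence the unmarked items form a safe set. The marked items can be packed $\Gamma$ to a bin.

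Every item that follows a marked item of nominal size $D^M$ has fragility at most $D^{M-1}$. The second claim therefore follows from Observation 1(3). ∎

**Lemma 2.2.** *For $N\le\Gamma^2$, every randomized algorithm without moves has ratio at least $N/(6\Gamma)$ on sequences of $N$ items.*

*Proof.* Mark the items independently with probability $1/\Gamma$. Then $\mathbb E[\mathsf{OPT}]\le2+N/\Gamma^2\le3$. Suppose a deterministic algorithm uses $A$ bins, and that $E$ items are placed in a bin that contains no marked item at that time.

The mark of an item is independent of the bin chosen for it. Each of these $E$ items, if marked, is the first marked item of its bin. Therefore $\mathbb E[A]\ge\mathbb E[E]/\Gamma$. Lemma 2.1 gives $N-E\le(\Gamma-1)A$. Together these imply $\mathbb E[A]\ge N/(2\Gamma)$. ∎

**Proposition 2.3.** *Let $\rho\ge1$, $q=\lceil8\rho\rceil$ and $\Gamma\ge q$. Every deterministic $\rho$-competitive algorithm makes at least $N/(2q)$ moves on some sequence of $N=q\Gamma$ items.*

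*Proof.* For each bin, mark every $q$th item that is placed there on arrival. At most $\Gamma$ items are marked, so $\mathsf{OPT}\le2$ and at most $2\rho$ bins are nonempty at the end.

Suppose that $n_b$ items are placed in bin $b$ on arrival, and that $m_b$ of them are later moved. If $b$ ends empty, then $n_b=m_b$. Otherwise, consider the first of these items that is marked and never moved. Up to and including that item, there are $q$ items for each moved marked item, and $q$ more. After it, at most $\Gamma-1$ items are never moved, by Lemma 2.1. Hence $n_b\le qm_b+2\Gamma$. This bound also holds if no such item exists.

Summing over the bins gives $q\Gamma\le q\sum_bm_b+4\rho\Gamma$, so $\sum_bm_b\ge\Gamma/2$. ∎

### 2.2. Dependence on $n$

**Lemma 2.4.** *Let $m\ge\Gamma$ be an integer and let $n\ge F_{m+3}(2)$. Every randomized algorithm without moves has ratio at least $m/4$ on sequences of at most $n$ items.*

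*Proof.* Let $g=4m\Gamma$, $x_0=mg$ and $D=F_{m+2}(x_0)$. For $x_0\le M\le D$, an *$M$-batch* consists of $g$ items of nominal size $1/D$ and fragility $M/D$. These values satisfy (1.1).

The input has $m$ rounds. In round $t$, let $j=m+2-t$, $x=x_{t-1}$, and $M_s=F_j^{(s)}(x)$ for $0\le s\le x$. Choose $\sigma$ uniformly from $\{0,\dots,x-1\}$, and present an $M_s$-batch for $s=x-1,x-2,\dots,\sigma$. Then set
$$x_t=M_\sigma,\qquad u_t=M_{\sigma+1}=F_j(x_t).$$
With $u_0=D$, we have $u_t\le M_x=F_{j+1}(x_{t-1})=u_{t-1}$. Consequently,
$$x_0\le\dots\le x_m\le u_m\le\dots\le u_0=D,$$
and all batches are well defined.

*The optimum.* The number of items is at most $mgx_m\le x_m^2\le F_2(x_m)=u_m$. The last batches of the rounds contain $x_0$ items in total, each of fragility at least $x_0/D$. All other items have fragility at least $u_m/D$. Both sets are safe, so $\mathsf{OPT}\le2$.

For $j\ge2$ we have $F_{j+1}(2)=F_j(F_j(2))\ge8F_j(2)$. Hence $F_{m+2}(2)\ge8^{m+1}\ge4m^3\ge x_0$. The number of items is therefore at most $D\le F_{m+2}(F_{m+2}(2))=F_{m+3}(2)\le n$.

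*The algorithm.* Fix a deterministic algorithm. Initially no bin is *capped*. If an uncapped bin receives at least $\Gamma$ items of the last batch of round $t$, declare one such bin capped. By Observation 1(3), it can never hold more than $x_t$ items. A round *succeeds* if it caps a bin or ends with at least $m$ bins in use. The final number of bins is at least the number of successful rounds.

Condition on the rounds before $t$, and consider how the algorithm would pack all $x$ possible batches of round $t$. The bins that are already capped hold at most $mx$ items in total. Thus at most $2mx/g\le x/2$ batches put more than half of their items into these bins.

With probability at least $1/2$, batch $\sigma$ is not one of them. It then puts at least $2m\Gamma$ items into uncapped bins, and the round succeeds. The expected number of bins is therefore at least $m/2$. ∎

*Proof of the lower bound in Theorem 1.2.* For $n\le\Gamma^2$, Lemma 2.2 gives a ratio of at least $\max\{1,n/(6\Gamma)\}$.

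Let $n>\Gamma^2$. If $\alpha(n)\le\Gamma+4$, Lemma 2.2 with $N=\Gamma^2$ gives a ratio of at least $\Gamma/6\ge(\Gamma+\alpha(n))/36$. Otherwise, Lemma 2.4 applies with $m=\alpha(n)-4$ and gives a ratio of at least $m/4\ge(\Gamma+\alpha(n))/16$. ∎

## 3. Large items, small items, and trash

From now on, $k=\mathsf{OPT}$, $S$ is the set of small items, and $P$ is the total peak size of the large items. Both of our algorithms pack the large items in separate bins, using first-fit on their peak sizes. Let $B$ be the number of these bins.

**Lemma 3.1.** *We have $B\le1.7k$. If $B\ge2$, then $P>B/2$.*

*Proof.* A feasible bin contains fewer than $\Gamma$ large items, since any $\Gamma$ of them have total peak size above 1. They can therefore all deviate together, and their peak sizes sum to at most 1. The classical optimum for the peak sizes is thus at most $k$, and [9] gives the first claim. The second holds because any two first-fit bins have total size above 1. ∎

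The next lemma refines the trash construction of [7]. It puts the small items in sorted order, and it lets the trash shrink as the large items take up more space.

**Lemma 3.2.** *There is a set $T\subseteq S$ with*
$$|T|\le\min\{\Gamma k,\ (\Gamma+1)(k-P)\}$$
*such that the ordered set $S\setminus T$ can be cut into at most $k$ consecutive safe sets.*

*Proof.* Consider a bin $b$ of an optimal solution. Let $\lambda_b\in[0,1]$ be 1 minus the total peak size of its large items. We first delete at most $\min\{\Gamma-1,\Gamma\lambda_b\}$ small items from $b$ so that the set $Y_b$ of remaining small items satisfies
$$\bar a(Y_b)\le\lambda_b\,\varphi(Y_b). \tag{3.1}$$

If $\lambda_b=0$, the small items of $b$ have nominal size zero, and we delete nothing. Otherwise, let $m=\lceil\Gamma\lambda_b\rceil$. The bin has at most $\Gamma(1-\lambda_b)$ large items, and hence at most $\Gamma-m$. Delete the $m-1$ small items of largest deviation, or all small items if there are fewer.

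If $Y_b\ne\emptyset$, let $\theta$ be its largest deviation. The large items can deviate together with $m$ small items of deviation at least $\theta$. Thus
$$\bar a(Y_b)\le\lambda_b-m\theta\le\lambda_b(1-\Gamma\theta),$$
which is (3.1).

Next, number the nonempty sets $Y_b$ as $Y_1,\dots,Y_h$ so that the values $c_j=\varphi(Y_j)$ are non-increasing. For $j=1,\dots,h$, form $Z_j$ as follows. Take, in order, the items of $\bigcup_lY_l$ that have fragility at least $c_j$ and have not yet been taken. Stop when $\bar a(Z_j)>c_j$ or when no such item remains. Call $j$ *full* if $\bar a(Z_j)>c_j$.

Let $r,\dots,s$ be a maximal interval of full indices, and let $Z=Z_r\cup\dots\cup Z_s$. If $r>1$, then $r-1$ is not full, so all items of $Y_1,\dots,Y_{r-1}$ were taken before step $r$. Set $x_j=\bar a(Z\cap Y_j)/c_j$, with $x_j=0$ if $c_j=0$. By (3.1), $0\le x_j\le\lambda_j\le1$, and
$$\sum_{j\ge r}x_jc_j=\bar a(Z)>c_r+\dots+c_s.$$
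Since the $c_j$ are non-increasing, this forces $\sum_{j\ge r}x_j>s-r+1$.

It follows that $s<h$. Hence $h$ is not full, and every item is taken. Summing the same inequality over all maximal intervals, and using (3.1) again, shows that there are at most $\sum_j\lambda_j$ full indices.

Delete the last item of each full $Z_j$. The resulting sets are consecutive and safe. The total number of deleted items is at most
$$\sum_b\big(\min\{\Gamma-1,\Gamma\lambda_b\}+\lambda_b\big).$$
Since $\lambda_b\le1$ and $\sum_b\lambda_b=k-P$, both bounds on $|T|$ follow. ∎

## 4. An algorithm without repacking

Small items of nominal size zero form a safe set and receive one bin. We ignore them in the rest of this section. Every other small item has a *class* $r_i=\lfloor\log\varphi_i\rfloor$.

We try to give each item an interval $[\ell_i,r_i]$ in such a way that items whose intervals share a point form a safe set. The left endpoints are rationed by a system of accounts.

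### 4.1. Accounts

Let $G$ be the directed graph on the integers $x\ge32$ with arcs $(x,F_j^{(m)}(x))$ for $0\le j<x$ and $1\le m<x$. Vertex $x$ has at most $x^2$ outgoing arcs, one of which is $(x,x+1)$.

**Lemma 4.1.** *Every integer $y\ge32$ can be reached from 32 by a path in $G$ with at most $2\alpha(y)$ arcs.*

*Proof.* Take unit steps until the current vertex $x$ satisfies $x=y$ or $x\ge\alpha(y)$. This uses at most $\alpha(y)$ arcs. In the second case, the conditions
$$x\le y<F_j(x),\qquad j\le x$$
hold for $j=\alpha(y)$. While $j\ge1$, choose the largest $m\ge0$ with $F_{j-1}^{(m)}(x)\le y$. Then $m<x$, so this vertex is reached by at most one arc. It satisfies the same conditions with $j-1$ in place of $j$. When $j=0$, the conditions give $x=y$. ∎

Each account has an integer *level* and a *budget*. There are two kinds.

- **Shared accounts.** For every integer $p$, every arc $(x,x')$ of $G$, and every integer $\ell$ with $p+x\le\ell<p+x'$, there is an account of level $\ell$ and budget $2^{p+1}$. It serves the items whose class lies in $[\ell,p+x'-1]$.
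- **Private accounts.** The $i$th item has, for every integer $\ell\le r_i$, an account of level $\ell$ and budget $2^\ell/(4i^2)$. It serves only that item.

An account is *available* to item $i$ if it serves $i$ and its remaining budget is at least $\bar a_i$.

> **Algorithm 1: packing a small item $i$ without moves**
> 1. If some account is available to $i$, choose one of lowest level $\ell_i$ and charge $\bar a_i$ to it. Put $i$ in the first *interval bin* whose intervals have a common point with $[\ell_i,r_i]$.
> 2. Otherwise, *reject* $i$. Put it in the first bin reserved for rejected items of class $r_i$ that remains safe.
>
> In either step, open a new bin if necessary.

**Lemma 4.2.** *Algorithm 1 is well defined, and all its bins are safe.*

*Proof.* At most $d^3$ arcs have their tail at most $d$. Writing $d=\ell-p$, the shared accounts of level $\ell$ have total budget at most
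$$2^{\ell+1}\sum_{d\ge32}d^32^{-d}\le2^{\ell-2}.$$
Every account available to $i$ therefore has its level between $\log\bar a_i$ and $r_i$, so a lowest level exists.

For an integer $c$, the shared accounts of level at most $c$ receive a total charge of at most $2^{c-1}$. Each item is charged at most once, so the private accounts of level at most $c$ receive at most $\sum_i2^c/(4i^2)<2^{c-1}$.

The intervals of an interval bin share an integer point $c$. Its items thus have total nominal size at most $2^c$, and each has fragility at least $2^c$. The other bins are safe by construction and (1.1). ∎

### 4.2. Analysis

**Lemma 4.3** (cf. [12]). *If a set $Q$ of points meets all the intervals, then there are at most $2|Q|+1$ interval bins.*

*Proof.* The *core* of a bin is the intersection of its intervals at the end. By the first-fit rule, every interval in a bin is disjoint from the cores of all earlier bins. The cores are thus disjoint, and we list them from left to right.

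Call two neighboring cores *ascending* if the right one belongs to the later bin. For such a pair, take an interval of the right bin with smallest right endpoint. It starts after the left core and ends where the right core ends. The intervals chosen for different ascending pairs are disjoint, so there are at most $|Q|$ ascending pairs. By symmetry, there are at most $|Q|$ other pairs. ∎

**Lemma 4.4.** *There is a set $Q$ of at most $(2\Gamma+2\alpha(n)+35)k$ integers that meets every interval $[\ell_i,r_i]$ and contains the class of every rejected item.*

*Proof.* Say that item $i$ is *covered* if $r_i\in Q$, or if $i$ is not rejected and its interval meets $Q$. We must cover every item. Apply Lemma 3.2, and put the classes of all items of $T$ into $Q$.

Let $Z$ be one of the nonempty safe sets, with smallest class $p$ and largest class $z$. Then $\bar a(Z)<2^{p+1}$. Since the safe sets are consecutive, every item whose class is strictly between $p$ and $z$ belongs to $Z\cup T$. Define
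$$y_n=3+\lceil2\log n\rceil,\qquad y=\max\{32,\min\{z-p,y_n\}\}.$$
Add the at most 35 points $p,p+1,\dots,p+32$, $p+y$ and $z$ to $Q$.

First let $i\in Z$ satisfy $p+y\le r_i<z$. Then $y\ge y_n$, so its private account of level $p+y$ has budget at least $2^{p+1}>\bar a_i$. Hence $\ell_i\le p+y\le r_i$, and $i$ is covered.

It remains to cover the items of $Z$ with $p+32<r_i<p+y$. If there are any, then $32<y\le\min\{z-p,y_n\}$. In particular $n>2^{14}$, so $y\le y_n\le n$. By Lemma 4.1, there is a path from 32 to $y$ with at most $2\alpha(n)$ arcs.

For an arc $(x,x')$ of this path, let $u$ be the number of items of $T$ with class in $[p+x,p+x'-1]$. Add $p+x,\dots,p+x+u$ to $Q$. Consider an item $i\in Z$ whose class lies in this range. If $r_i\le p+x+u$, it is covered.

Otherwise, $i$ is served by the $u+1$ shared accounts defined by $p$, the arc $(x,x')$, and the levels $p+x,\dots,p+x+u$. These accounts serve only classes in $[p+x,p+x'-1]$, so one of them is never charged by an item of $T$. That account is charged only by items of $Z$, and its budget exceeds $\bar a(Z)$. It is therefore available when $i$ arrives. Thus $\ell_i\le p+x+u<r_i$, and $i$ is covered.

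The class ranges of all these arcs, over all the safe sets, are disjoint. The numbers $u$ therefore sum to at most $|T|$, and
$$|Q|\le2|T|+(35+2\alpha(n))k.$$
The claim follows from $|T|\le\Gamma k$. ∎

*Proof of the upper bound in Theorem 1.2.* Any two bins of rejected items of class $r$ have total nominal size above $2^r$. These items have fragility below $2^{r+1}$, so they use at most $1+4\sum\bar a_i/\varphi_i$ bins, where the sum is over these items.

The ratios $\bar a_i/\varphi_i$ sum to at most 1 over a safe set, and each is at most $1/\Gamma$. By Lemma 3.2, their total is at most $2k$. Hence the rejected items use at most $|Q|+8k$ bins.

Adding the interval bins, the large items, and the bin of zero-size items, the number of bins is at most
$$(|Q|+8k)+(2|Q|+1)+1.7k+1\le(6\Gamma+6\alpha(n)+117)\,k.$$

Finally, pack the small items among the first $\Gamma^2$ arrivals $\Gamma$ to a bin, and apply the above method only to the later small items. For $n\le\Gamma^2$, this uses at most $1.7k+\lceil n/\Gamma\rceil$ bins. For larger $n$, it adds at most $\Gamma$ bins to the preceding bound. ∎

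## 5. A constant-ratio algorithm with repacking

The algorithm rests on three ideas. First, we describe a packing of small items by a *pattern*, which records how the sorted list is cut and how much trash each part may produce. Second, as long as the pattern is unchanged, insertions shift items in only one direction. Third, we divide the list into *cells*, each of which needs only a constant number of patterns, and we freeze old items so that no item passes through more than two cells.

Fix an integer $K\ge200$. Constants in this section depend only on $K$.

### 5.1. Patterns

A *type* is a pair $(e,t)\ne(0,0)$, where $e\in\{0,1\}$ and $t\ge0$ is an integer. Its *price* is $e+t/K$, and its *allowance* is $d=\lfloor t\Gamma/K\rfloor$. Let $Z$ be a set of small items.

- $Z$ *fits* $(0,t)$ if $|Z|\le d$.
- $Z$ *fits* $(1,t)$ if one can remove at most $d$ items so that the rest have nominal size at most $\varphi(Z)$.

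In the second case, $\varphi(Z)$ refers to the whole set, so it is best to remove the items of largest nominal size. If $Z$ fits a type, so does every subset of $Z$.

A *pattern* is a finite sequence of types, and its price is the sum of their prices. A set $X$ fits a pattern if it can be cut, in order, into consecutive and possibly empty *segments* that fit the successive types. Let $\mu(X)$ be the least price of a pattern that $X$ fits, with $\mu(\emptyset)=0$.

Such a cutting defines a packing. In a segment of type $(1,t)$, the $\min(d,|Z|)$ items of largest nominal size go to the *trash*, with ties broken by arrival. The other items are safe and form one *regular bin*. A segment of type $(0,t)$ goes entirely to the trash. The trash is packed $\Gamma$ items to a bin. Consequently,
$$X\text{ can be packed in }\lceil\mu(X)\rceil\text{ bins}. \tag{5.1}$$

**Lemma 5.1.** *The function $\mu$ is monotone under inclusion, and adding one item increases it by at most 1. If all items of $X'$ precede all items of $X''$, then*
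$$\mu(X'\cup X'')\le\mu(X')+\mu(X'')\le\mu(X'\cup X'')+2.$$

*Proof.* Monotonicity holds because fitting passes to subsets. If a new item lies between two items of one segment, add it to that segment and increase $t$ by $K$. The smallest fragility of the segment does not change. Otherwise, give the item its own segment of type $(0,K)$.

The left inequality follows by concatenating patterns. For the right inequality, at most one segment meets both $X'$ and $X''$. Let its type be $(e,t)$, and suppose its two parts send $d'$ and $d''$ items to the trash. The parts fit the types $(e,\lceil d'K/\Gamma\rceil)$ and $(e,\lceil d''K/\Gamma\rceil)$. The total price increases by at most $e+1/K\le2$. ∎

**Lemma 5.2.** *We have $\mu(S)\le(2+2/K)k$. If $\Gamma\ge2$, then also*
$$\mu(S)\le(1+2/K)k+\tfrac32(k-P).$$

*Proof.* Take $T$ and the nonempty safe sets from Lemma 3.2. Attach each item of $T$ to the first safe set that contains an item following it in the order. This does not change the smallest fragility of any of these sets. The items of $T$ that remain unattached, if any, form a final segment with $e=0$.

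A segment containing $d$ items of $T$ receives $t=\lceil dK/\Gamma\rceil$. There are at most $k+1\le2k$ segments, so
$$\mu(S)\le k+|T|/\Gamma+2k/K.$$
Now apply the two bounds on $|T|$. ∎

### 5.2. Maintaining a fixed pattern

Consider a pattern with $m$ types. The *greedy cutting* of $X$ makes each successive segment as long as possible, and puts any leftover items in segment $m+1$.

Because fitting passes to subsets, induction on $j$ shows that, for $j\le m$, the union $E_j(X)$ of the first $j$ segments is the longest prefix of $X$ that fits the first $j$ types. In particular, $X$ fits the pattern exactly when segment $m+1$ is empty.

**Lemma 5.3.** *While a set grows by insertions to size $s\le n$, its greedy cutting can be maintained with $O((m+1)s\log n)$ arithmetic operations. As long as the set fits the pattern, the associated packing can be maintained with $O((m+1)s)$ moves in total. This remains true if the trash is shared with other sets.*

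*Proof.* Let $X'=X\cup\{i\}$. The set $E_j(X')\cap X$ is a prefix of $X$ that fits the first $j$ types. Hence
$$E_j(X')\cap X\subseteq E_j(X). \tag{5.2}$$

Insert $i$ into the segment of its predecessor, or into the first segment if it has none. By (5.2), the union of the first $j$ segments now contains $E_j(X')$, for every $j\le m$. For $j=1,\dots,m$, shift the last item of segment $j$ to segment $j+1$ until segment $j$ fits its type. By induction on $j$, the result is the greedy cutting of $X'$.

An item's segment number never decreases, so each item is shifted at most $m$ times. Store each segment in two balanced search trees, one by order and one by nominal size, the latter with subtree counts and sums. Each insertion, shift, and test then takes $O(\log n)$ operations.

When an item enters or leaves a segment, at most one other item of that segment changes between its regular bin and the trash. Keep all trash bins full except at most one. A hole in a full trash bin is filled from the incomplete one, if there is one. Each insertion or shift therefore causes $O(1)$ moves. ∎

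### 5.3. Cells

Let $H=(K+1)(2K+1)$. We partition the order of all possible small items into intervals called *cells*. A cell has a set $O$ of *old* items and a set $N$ of *new* items. It packs $X=O\cup N$ using the greedy cutting of its *current pattern*. All cells share one trash.

Initially there is one cell, with $O=N=\emptyset$ and the empty pattern.

> **Algorithm 2: inserting a small item $i$**
> 1. Add $i$ to the set $N$ of the cell in which it falls.
> 2. If $\mu(N)<H$ and $X$ still fits the current pattern, update the packing as in Lemma 5.3.
> 3. If $\mu(N)<H$ and $X$ no longer fits it, switch to a cheapest pattern for $X$ and repack $X$.
> 4. If $\mu(N)\ge H$, *split* the cell:
>    - *Freeze* $O$: pack it in at most $\lceil\mu(O)\rceil$ separate bins that are never changed again.
>    - While the remaining part of $N$ has $\mu$-value at least $K$, cut off its shortest prefix with $\mu$-value at least $K$. Append the final remainder to the last piece.
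>    - Divide the cell between consecutive pieces. Each resulting cell has its piece as its old set, no new items, and a cheapest pattern.

Since $\mu$ is monotone, the current pattern of a cell is always a cheapest one. By Lemma 5.1, each piece $O'$ created in a split satisfies
$$K\le\mu(O')<2K+1. \tag{5.3}$$
The same lemma shows that a split creates at least $H/(2K+1)=K+1$ pieces.

**Lemma 5.4.** *Algorithm 2 uses at most $\lceil\gamma\mu(S)\rceil$ bins, where $\gamma=(K+3)/(K-2)$. For $\Gamma=1$, the ceiling can be omitted.*

*Proof.* Suppose there are $C$ cells, with sets $X_1,\dots,X_C$, and let $M=\sum_v\mu(X_v)$. The regular bins and the shared trash use at most $\lceil M\rceil$ bins. If $\Gamma=1$, they use at most $M$ bins, since each trash bin is then full. This proves the lemma if no split has occurred.

Otherwise, (5.3) gives $C\le M/K$. The sets $X_v$ are consecutive parts of a subset of $S$, so Lemma 5.1 gives
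$$M\le\mu(S)+2C\le\mu(S)+2M/K.$$
Thus $M\le K\mu(S)/(K-2)$.

Each split increases the number of cells by at least $K$ and freezes at most $2K+1$ bins. The number of frozen bins is therefore an integer that is at most $(2K+1)C/K\le3M/K$. The lemma follows from $(1+3/K)M\le\gamma\mu(S)$. ∎

**Lemma 5.5.** *On $n$ items, Algorithm 2 makes $O(n)$ moves and performs $O(n\log n)$ arithmetic operations.*

*Proof.* Whenever $\mu(N)<H$, (5.1) and (5.3) show that $X=O\cup N$ can be packed in at most $2K+1+H\le2H$ bins. Applying Lemma 5.2 to the instance $X$ gives $\mu(X)\le6H$.

Only the set $\Pi$ of patterns of price at most $6H$ is therefore needed. Every type has price at least $1/K$. Hence these patterns have length at most $6HK$, and $|\Pi|$ depends only on $K$.

For each cell and each pattern in $\Pi$, maintain the greedy cuttings of both $X$ and $N$. These determine all tests and choices in Steps 2–4. A split is computed by inserting the items of $N$ in order into the same structures, and restarting after each piece. The cell of an arriving item is found by binary search in a balanced tree.

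Consider a cell whose set $X$ has size $s$ at the end of its life, or at the end of the input. During its life $X$ only grows, so an abandoned pattern never fits again. There are thus at most $|\Pi|$ switches, each costing $O(s)$ moves. By Lemma 5.3, each pattern accounts for $O(s)$ further moves and $O(s\log n)$ operations. Creating and splitting the cell cost the same order.

An item is new in one cell, old in at most one further cell, and afterwards frozen. The sizes $s$ of all cells therefore sum to at most $2n$. ∎

*Proof of Theorem 1.1.* Run first-fit on the large items and Algorithm 2 on the small items. As long as all items fit in one bin, only simulate these algorithms and keep the items in that bin. When this first fails, move the items to the simulated packing, at a cost of at most one additional move per item.

The one-bin test and first-fit each take $O(\log n)$ operations per item using balanced trees. Lemma 5.5 thus gives the bounds on moves and time. The packing is optimal while $k=1$, so assume that $k\ge2$.

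Take $K=200$, so that $\gamma<1.026$. The number of bins is at most $\lceil\gamma\mu(S)\rceil+B$. Since $3k-B$ is an integer, it suffices to prove that $\gamma\mu(S)+B\le3k$.

If $B\le1$, Lemma 5.2 gives
$$\gamma\mu(S)+B\le1.026\cdot2.01\,k+1\le3k.$$

If $B\ge2$, then large items exist, so $\Gamma\ge2$. Lemmas 3.1 and 5.2 give $\mu(S)\le2.51k-0.75B$ and $B\le1.7k$. Hence
$$\gamma\mu(S)+B\le1.026\,(2.51k-0.75B)+B\le2.576k+0.231B\le2.97k.$$

Finally, for $\Gamma=1$ there are no large items. By Lemmas 5.2 and 5.4, the algorithm uses at most $\gamma(2+2/K)k$ bins. This is at most $(2+\varepsilon)k$ when $K$ is sufficiently large. ∎

## 6. Conclusion

We have shown that the constant-ratio guarantee of [7] can be obtained online, with ratio 3 and near-linear total time, if a constant amortized number of moves is allowed. Without moves, a constant ratio is impossible even for $\Gamma=1$, and the optimal ratio on more than $\Gamma^2$ items is $\Theta(\Gamma+\alpha(n))$.

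We do not claim that 3 is the best ratio achievable with a linear number of moves. It would be useful to determine that ratio and to reduce the constant in Lemma 5.5, which comes from enumerating patterns. Other open directions are a worst-case bound on the moves per arrival and an extension to items that depart, for which the monotonicity (5.2) no longer suffices.
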